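\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EBW}{\E_{\mathsf{B}-\mathsf{W}}}
\newcommand{\hEBW}{\hat{\E}_{\mathsf{B}-\mathsf{W}}}
\DeclareMathOperator{\supp}{supp}

\title{A Short Proof of Self-Penalization for the\\ Metric Learning Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the self-penalization theorem of Liu and Ruan: with high probability, their metric screening algorithm selects no noise variable, although its objective has no penalty term. The proof has three steps.
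\begin{itemize}
\item One Taylor inequality bounds the population objective by its radial derivative and its derivative in any noise coordinate.
\item The gradient is a mixture of monomial statistics, so its uniform convergence follows from a union bound.
\item At a stationary point that uses a noise variable, both derivatives in the first step are small. Such a point lies below the threshold of the algorithm, and gradient ascent cannot reach it.
\end{itemize}
We keep the original hypotheses and rates, with an explicit constant and a smaller failure probability. For $\ell_1$ kernels with no growth condition, our constant involves one parameter missing from the original statement. A counterexample shows that the original list of parameters is insufficient in that case.
\end{abstract}

\section{Introduction}

In a genetic association study, two loci can affect disease risk jointly although neither is associated with it alone. Liu and Ruan \cite{LR} proposed \emph{metric screening} to find such variables without listing candidate interactions. The result that gives their paper its title is that the method needs no penalty: once the sample objective passes a threshold, gradient ascent gives every noise variable a coefficient of exactly zero \cite[Theorem 2]{LR}. A proof has to overcome two obstacles.
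\begin{enumerate}
\item \emph{Problem of Scales.} The objective mixes kernels of many bandwidths. Very wide kernels can contribute much to the objective while putting almost no downward pressure on noise coefficients.
\item \emph{Problem of Uniformity.} The point reached by the algorithm depends on the data. The sample gradient must therefore be controlled on the whole constraint set, at the rate $\sqrt{\log p/n}$.
\end{enumerate}
The $\ell_1$ constraint already present in the algorithm gives an elementary answer to both. It allows weight to be moved between coordinates, so at a stationary point an active noise coordinate has the largest partial derivative. It also makes the weighted distance a convex combination of $p+1$ fixed functions.

\subsection{The Objective and the Algorithm}

Let $(x_i,y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\R^p\times\{0,1\}$, whose law is $\P$. For $I\subseteq[p]$ put
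\[
\pi_I=\P(Y=1\mid X_I),\qquad w_I=Y(1-\pi_I)+(1-Y)\pi_I,\qquad d\Q^I\propto w_I\,d\P .
\]
For independent draws $(X,Y)$ and $(X',Y')$ from $\Q^I$, let $\E_{\mathsf B}$ and $\E_{\mathsf W}$ denote expectation given $Y\ne Y'$ and given $Y=Y'$. Let $\mathbf 1_{\mathsf B}$ and $\mathbf 1_{\mathsf W}$ be the indicators of these two relations. The sample versions are
\[
\hat\E_\star h=\frac{\hat Z_\star(h)}{\hat Z_\star(1)},\qquad
\hat Z_\star(h)=\frac1{n^2}\sum_{i,i'=1}^n w_iw_{i'}\mathbf 1_\star(y_i,y_{i'})\,h(x_i,x_{i'}),\qquad \star\in\{\mathsf B,\mathsf W\}.
\]
When $I=\emptyset$, the weight $w_i$ is the observed frequency of the class $1-y_i$. Otherwise $w_i=w_I(x_i,y_i)$; as in the analysis of \cite[Section 3.1]{LR}, these conditional probabilities are treated as known.

Write $d_j=|X_j-X_j'|^q$, $D=\sum_j\beta_jd_j$ and $\EBW=\E_{\mathsf B}-\E_{\mathsf W}$. The population and sample objectives are
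\[
F^I(\beta)=\EBW f(D),\qquad F_n^I(\beta)=\hEBW f(D),\qquad \beta\in\cB=\{\beta\in\R_+^p:\|\beta\|_1\le b\}.
\]
Constants cancel in these differences, so we take $f(0)=0$. We read $0/0$ as $0$.

A point $\beta\in\cB$ is \emph{stationary} for $g$ if $\langle\nabla g(\beta),\beta'-\beta\rangle\le0$ for all $\beta'\in\cB$. \emph{Gradient ascent} on $g$ iterates $\beta\mapsto\Pi_{\cB}(\beta+\alpha\nabla g(\beta))$ from a point $\beta^{(0)}\in\cB$, where $\Pi_\cB$ is the Euclidean projection and $\alpha>0$.

\begin{quote}
\textbf{Metric screening} \cite[Algorithm 2]{LR}. Start with $\hat S=\emptyset$. While $F_n^{\hat S}(\beta^{(0)})^2>\gamma$, run gradient ascent on $F_n^{\hat S}$, take any accumulation point $\beta$, and replace $\hat S$ by $\hat S\cup\supp(\beta)$.
\end{quote}
The \emph{penalized} version \cite[Algorithm 3]{LR} omits the test, ascends $F_n^{\hat S}(\beta)-\lambda\|\beta\|_1$, and stops when $\hat S$ no longer changes.

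\subsection{Relation to Prior Work}

The overall plan belongs to Liu and Ruan: show that the population gradient pushes noise coefficients down, transfer this to the sample, and use the fact that gradient ascent increases the objective. Their key estimate, described in \cite[Section 4.1]{LR}, controls a noise derivative in terms of the objective alone. (Their proofs are in a separate supplement that we have not consulted; our comparisons refer to the main text.) Jordan, Liu and Ruan \cite{JLR} develop the plan for gradient flow on a box, using invariant sets. They assume that the mixing measure of the kernel has compact support in $(0,\infty)$, which excludes the problem of scales. Noise elimination for kernel ridge regression is studied in \cite{JLR,RLJ21,RLJ25}.

We depart from this plan in two places.
\begin{itemize}
\item \emph{A weaker population inequality is enough.} We allow the extra term $\langle\beta,\nabla F\rangle$, which stationarity controls at no cost. All wide kernels, for both $q=1$ and $q=2$, are then handled by the Taylor argument behind Glaeser's inequality for nonnegative functions \cite{Gl}.
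\item \emph{No empirical process theory is needed.} Uniform bounds for related objectives have used Rademacher averages \cite{CGY} or metric entropy \cite{RLJ21}. We use a power series and a union bound. Reading a point of the simplex as a probability distribution over coordinates is the idea of Maurey's empirical method \cite{Pi}, which also enters \cite{RLJ21}.
\end{itemize}
The positivity of the kernels is classical \cite{Sch}. Comparing two bandwidths of an $\ell_1$ kernel through the Cauchy density is an idea of Liu and Ruan \cite[Section 5.5]{LR}. We prove what we need of both.

\subsection{Problem Setup}

The signal set $S$ is the smallest subset of $[p]$ such that $X_{S^c}$ is independent of $(X_S,Y)$. The other variables are noise, and $s=|S|$. The assumptions are those of \cite{LR}.
\begin{itemize}
\item[(A1)] $q\in\{1,2\}$, $f$ is smooth on $[0,\infty)$, and $(-1)^mf^{(m+1)}>0$ for all $m\ge0$.
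\item[(A2)] $\|X\|_\infty\le M$.
\item[(A3)] $\E_\P[\pi_S\mid Y=0]>\varrho$ and $\E_\P[1-\pi_S\mid Y=1]>\varrho$, where $\varrho>0$.
\item[(B1)] $\E_\P|X_j-X_j'|\ge\zeta>0$ for all $j\notin S$.
\item[(B2)] If $q=2$, then $f'$ extends to an entire function with
\begin{equation}\label{eq:growth}
|f'(z)|\le A(1+|z|)^Ne^{B|\mathrm{Re}\,z|}.
\end{equation}
\end{itemize}

\subsection{Outline of Paper}

Section \ref{sec:pop} states the population inequality and Section \ref{sec:sample} the uniform bound. Section \ref{sec:fp} contains the main result, Theorem \ref{thm:main}, and Section \ref{sec:rec} its consequence for recovery. The proofs are in Appendices \ref{app:pop}--\ref{app:main}. Appendix \ref{app:ex} contains the counterexample, on which no other proof depends.

\paragraph{Notation.} We drop the superscript $I$ when it is fixed, and write $\partial_j=\partial/\partial\beta_j$. Put $R=(2M)^q$ and $L=Rb$, so that $0\le d_j\le R$ and $0\le D\le L$. For $t>0$ put
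\[
\eta=(1+t)\sqrt{\log p/n}.
\]
We take $p\ge2$, since the probability bounds are vacuous for $p=1$. We use three textbook facts.
\begin{itemize}
\item[(i)] \emph{Bernstein's theorem} \cite[Theorem 1.4]{SSV}. Under (A1) there is a finite positive measure $\mu$ on $[0,\infty)$ with $|f^{(m+1)}(x)|=\int u^me^{-ux}\mu(du)$ for all $m\ge0$ and $x\ge0$.
\item[(ii)] \emph{Bounded differences} \cite{McD}. If a function of $n$ independent variables changes by at most $c$ when one variable changes, then it deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/(nc^2)}$.
\item[(iii)] \emph{Chebyshev's association inequality.} Two bounded nonincreasing functions of one real random variable have nonnegative covariance.
\end{itemize}

\section{Bounding the Population Objective}\label{sec:pop}

The first proposition says that a large objective value must show in the gradient. Either every noise coefficient is pushed down, or the objective gains from scaling $\beta$ up. Define
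\begin{equation}\label{eq:theta}
\theta=\begin{cases}e^{-BL}&\text{if \eqref{eq:growth} holds},\\[2pt]
f^{(s+1)}(L)/f^{(s+1)}(0)&\text{otherwise (so that $q=1$)},\end{cases}
\qquad\qquad \kappa=\frac{L^3|f''(0)|}{\theta\,\zeta^q}.
\end{equation}

\begin{proposition}\label{prop:pop}
Assume (A1)--(A3), and let $I\subseteq S$ and $\beta\in\cB$.
\begin{itemize}
\item[(a)] $F(\beta)\ge0$, with equality if $\supp(\beta)\subseteq I$. Also $\partial_jF(\beta)\le0$ for all $j\notin S$.
\item[(b)] If (B1) and (B2) hold as well, then for all $j\notin S$,
\[
F(\beta)\le\langle\beta,\nabla F(\beta)\rangle+\sqrt{\kappa\,|\partial_jF(\beta)|}.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{app:pop}.

\begin{remark}
The limiting case $f(x)=x$, an infinitely wide kernel, explains the radial term. There $\partial_jF=0$ for every noise variable, however strong the signal is, but $F=\langle\beta,\nabla F\rangle$ exactly.
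\end{remark}

\section{The Finite Sample Gradient}\label{sec:sample}

The data enter the argument through a single number for each $I$:
\[
\Delta=\Delta^I=\sup_{\beta\in\cB}\|\nabla F_n(\beta)-\nabla F(\beta)\|_\infty .
\]
Both objectives vanish at $0$, and $0\le d_jf'(D)\le Rf'(0)$. Hence
\begin{equation}\label{eq:trivial}
|F_n-F|\le b\Delta\ \text{ on }\cB,\qquad \Delta\le2Rf'(0).
\end{equation}

\begin{proposition}\label{prop:conc}
Assume (A1)--(A3), and put $K=64R\,(f'(0)+L|f''(0)|)/\varrho^2$. For each $I\subseteq S$ and $t>0$, we have $\Delta^I\le K\eta$ with probability at least $1-p^{-t^2}$.
\end{proposition}

The proof is in Appendix \ref{app:conc}.

\section{Excluding Noise Variables}\label{sec:fp}

\subsection{Without a Penalty}

Proposition \ref{prop:pop} leads to a deterministic bound that holds at all stationary points at once.

\begin{proposition}\label{prop:stat}
Assume (A1)--(A3) and (B1)--(B2), and let $I\subseteq S$. Every stationary point $\beta$ of $F_n$ with $\supp(\beta)\not\subseteq S$ satisfies
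\[
F_n(\beta)\le3b\Delta+\sqrt{\kappa\Delta}.
\]
\end{proposition}

The test in the algorithm ensures that gradient ascent starts above this level. This gives the self-penalization theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and (B1)--(B2), and put
\[
C=\max\big\{(36\,bLf'(0)+2\kappa)K,\ R^2|f''(0)|\big\}.
\]
Let $t>0$, $\gamma>C(1+t)\sqrt{\log p/n}$ and $\alpha\le1/(Cp)$. With probability at least $1-2^sp^{-t^2}$, for every initialization $\beta^{(0)}\in\cB$, metric screening stops after at most $s$ rounds and returns $\hat S\subseteq S$.
\end{theorem}

Both statements are proved in Appendix \ref{app:main}.

\begin{remark}
Theorem 2 of \cite{LR} has failure probability $2^{s+1}(p^{-t^2}+e^{-n\varrho^2/32})$ and a constant said to depend only on
\begin{equation}\label{eq:list}
f(0),\ f'(0),\ f''(0),\ b,\ M,\ q,\ \varrho,\ \zeta,\ A,\ B,\ N.
\end{equation}
Theorem \ref{thm:main} contains that statement whenever the constants $A,B,N$ of \eqref{eq:growth} exist. This covers every admissible $f$ when $q=2$, and the Laplace kernel among others when $q=1$. Section \ref{sec:const} discusses the remaining case.
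\end{remark}

\subsection{With a Penalty}

The same estimates give \cite[Theorem 3]{LR}; see Appendix \ref{app:main}.

\begin{theorem}\label{thm:pen}
Assume (A1)--(A3). Let $t>0$, $\lambda>K\eta$ and $\alpha\le1/(pR^2|f''(0)|)$. With probability at least $1-2^sp^{-t^2}$, penalized metric screening returns $\hat S\subseteq S$.
\end{theorem}

\subsection{The Constant When $q=1$}\label{sec:const}

If $q=1$ and \eqref{eq:growth} fails, Theorem \ref{thm:main} still applies, with $C$ depending on the ratio $f^{(s+1)}(L)/f^{(s+1)}(0)$ in place of $A,B,N$. A similar ratio appears in \cite[Theorem 6]{LR}, but not in the list \eqref{eq:list}. Some addition to that list is necessary.

\begin{proposition}\label{prop:ex}
Let $q=b=1$, $p=3$ and $\beta^{(0)}=(\frac13,\frac13,\frac13)$. There are a law $\P$ satisfying (A2), (A3) and (B1), and a number $c>0$, with the following property. For all $C,t>0$ one can find an arbitrarily large $n$, a threshold $\gamma>C\eta$, and an $f$ satisfying (A1) with $(f(0),f'(0),f''(0))=(0,1,-1)$, such that metric screening with any stepsize $\alpha\le1/8$ selects a noise variable with probability at least $c$.
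\end{proposition}

The construction is in Appendix \ref{app:ex}. For large $t$ and $n$, the failure probability stated in \cite{LR} is below $c$, so no constant depending only on \eqref{eq:list} can work in this case. The correction affects only the constant.

\section{Recovering Signals}\label{sec:rec}

The low dimensional recovery guarantee \cite[Theorem 4]{LR} takes one more line, given in Appendix \ref{app:main}.

\begin{theorem}\label{thm:rec}
In the setting of Theorem \ref{thm:main}, suppose that $F^I(\beta^{(0)})^2\ge2\gamma$ for every $I\subseteq S$ with $\P(\pi_I\ne\pi_S)>0$. Then, on the same event, the output satisfies $\pi_{\hat S}=\pi_S$ almost surely.
\end{theorem}

\section{Conclusions}

Self-penalization can be read off from first order conditions. An active noise coordinate caps every partial derivative at the level of the sampling error, and this in turn caps the objective. Beyond monotonicity, nothing about the path of gradient ascent is needed. We have not treated the high dimensional recovery results \cite[Theorems 5--7]{LR}, which concern particular signal models.

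\appendix

\section{Proof of Proposition \ref{prop:pop}}\label{app:pop}

For both $y=0$ and $y=1$,
\begin{equation}\label{eq:balance}
\E_\P[w_I\mathbf 1_{Y=y}\mid X_I]=\pi_I(1-\pi_I).
\end{equation}
So under $\Q^I$ the sign $\sigma=2Y-1$ is uniform and independent of $X_I$. Thus $\EBW h=-2\E[\sigma\sigma'h]$, and $F(\beta)=0$ if $\supp(\beta)\subseteq I$. Since $w_I$ is a function of $(X_S,Y)$, the noise $X_{S^c}$ keeps its law and remains independent of $(X_S,Y)$.

\paragraph{Signs.} Split $D=U+V$ into its sums over $S$ and over $S^c$. For $u\ge0$ put
\[
k_S(u)=2\E[\sigma\sigma'e^{-uU}],\qquad k(u)=-\EBW e^{-uD}=k_S(u)\,\E e^{-uV},\qquad \phi(u)=\EBW\int_0^De^{-ux}dx.
\]
Then $k_S(0)=0$ and $k(u)=u\phi(u)$. For $u>0$, the function $e^{-u|x|^q}$ is the characteristic function of a density $\psi_u$. This is the Cauchy density $u/(\pi(u^2+\omega^2))$ if $q=1$, and the $N(0,2u)$ density if $q=2$. Therefore
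\begin{equation}\label{eq:fourier}
k_S(u)=2\int_{\R^S}\Big|\E\,\sigma\exp\Big(i\sum_{l\in S}\omega_l\beta_l^{1/q}X_l\Big)\Big|^2\prod_{l\in S}\psi_u(\omega_l)\,d\omega\ \ge0.
\end{equation}
It follows that $0\le k\le k_S$ and, by continuity at $0$, that $\phi\ge0$ on $[0,\infty)$. Bernstein's theorem gives $F=\int\phi\,d\mu\ge0$ and, for $j\notin S$,
\begin{equation}\label{eq:noise}
-\partial_jF=-\EBW[d_jf'(D)]=\int k_S(u)\,\E[d_je^{-uV}]\,\mu(du)\ \ge0.
\end{equation}
This proves (a).

\paragraph{The Taylor inequality.} Let $G=\int k_S\,d\mu$. We have
\[
\langle\beta,\nabla F\rangle=\EBW[Df'(D)]=\int k'\,d\mu=F+\int u\,\phi'(u)\,\mu(du).
\]
Also $\phi''(u)=\EBW\int_0^Dx^2e^{-ux}dx\le L^3/3$. So for every $h>0$,
\[
0\le\phi(u+h)\le\phi(u)+h\phi'(u)+h^2L^3/6.
\]
Multiply by $u/h$ and integrate against $\mu$ to get $F-\langle\beta,\nabla F\rangle\le G/h+hL^3|f''(0)|/6$. Taking the infimum over $h$ gives
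\begin{equation}\label{eq:taylor}
F-\langle\beta,\nabla F\rangle\le\sqrt{L^3|f''(0)|\,G}.
\end{equation}

\paragraph{Bounding $G$.} By \eqref{eq:noise}, $V\le L$ and $\E d_j\ge\zeta^q$, we have $|\partial_jF|\ge\zeta^q\int k_S(u)e^{-uL}\mu(du)$. Part (b) follows from \eqref{eq:taylor} once we check that this integral is at least $\theta G$.

If \eqref{eq:growth} holds, the Taylor series of $f'$ at $0$ gives $\int e^{ux}\mu(du)=f'(-x)\le A(1+x)^Ne^{Bx}$ for all $x>0$. Letting $x\to\infty$ shows that $\mu$ is supported in $[0,B]$, where $e^{-uL}\ge\theta$.

Otherwise $q=1$. We may assume $s\ge1$, since $k_S=0$ when $s=0$. By \eqref{eq:fourier}, $k_S(u)/u^s$ is nonincreasing on $(0,\infty)$. Apply Chebyshev's association inequality to this function (truncated at a level tending to infinity) and to $e^{-uL}$, under the probability measure proportional to $u^s\mu(du)$. The result is
\[
\int k_S(u)e^{-uL}\mu(du)\ \ge\ G\cdot\frac{\int u^se^{-uL}\mu(du)}{\int u^s\mu(du)}=\theta G. \tag*{$\square$}
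\]

\section{Proof of Proposition \ref{prop:conc}}\label{app:conc}

\paragraph{Monomials.} For $m\ge1$, let $\cH_m$ be the set of products of $m$ functions chosen, with repetition, from $\{1\}\cup\{d_l/R,\ 1-d_l/R:l\in[p]\}$. These products take values in $[0,1]$, and $|\cH_m|\le(2p+1)^m\le p^{3m}$. Let $Z_\star(h)=\E_\P[w_Iw_I'\mathbf 1_\star h]$, so that $\E_\star h=Z_\star(h)/Z_\star(1)$. We claim that, with probability at least $1-p^{-t^2}$,
\begin{equation}\label{eq:mono}
|\hat Z_\star(h)-Z_\star(h)|\le8m\eta\qquad\text{for all }m\ge1,\ h\in\cH_m,\ \star\in\{\mathsf B,\mathsf W\}.
\end{equation}

First use the weights $w_I(x_i,y_i)$. The diagonal terms give $\hat Z_\star(h)$ a bias of at most $1/n\le2\eta$, and changing one observation changes it by at most $2/n$. So it deviates from its mean by more than $4m\eta$ with probability at most $2e^{-8nm^2\eta^2}\le2p^{-8m-t^2}$. The sum over $m$, $h$ and $\star$ is at most $4p^{-t^2}\sum_{m\ge1}p^{-5m}\le p^{-t^2}/2$.

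When $I=\emptyset$, the observed class frequencies are within $\eta$ of the true ones, except with probability $2e^{-2n\eta^2}\le p^{-t^2}/2$. Using them then changes each $\hat Z_\star(h)$ by at most $2\eta$. This proves \eqref{eq:mono}.

\paragraph{Normalization.} Jensen's inequality and (A3) give
\[
\E_\P[\pi_I(1-\pi_I)]\ge\E_\P[\pi_S(1-\pi_S)]\ge\varrho\max_y\P(Y=y)\ge\varrho/2.
\]
By \eqref{eq:balance}, $Z_\star(1)=2(\E_\P[\pi_I(1-\pi_I)])^2\ge\varrho^2/2$. Since $0\le\hat\E_\star h\le1$ and
\[
Z_\star(1)\,(\hat\E_\star h-\E_\star h)=\big(\hat Z_\star(h)-Z_\star(h)\big)+\big(Z_\star(1)-\hat Z_\star(1)\big)\,\hat\E_\star h,
\]
the event \eqref{eq:mono} implies $|\hEBW h-\EBW h|\le64m\eta/\varrho^2$ for all $h\in\cH_m$. By linearity, the same bound holds on the convex hull of $\cH_m$.

\paragraph{Expansion.} Expanding the second factor of $e^{-uD}=e^{-uL}e^{uL(1-D/L)}$ gives
\[
d_jf'(D)=R\sum_{m\ge0}a_m\,\frac{d_j}R\Big(1-\frac DL\Big)^m,\qquad a_m=\int e^{-uL}\frac{(uL)^m}{m!}\,\mu(du)\ge0.
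\]
For every $\beta\in\cB$,
\[
1-\frac DL=\Big(1-\frac{\|\beta\|_1}b\Big)+\sum_l\frac{\beta_l}b\Big(1-\frac{d_l}R\Big)
\]
is a convex combination of members of $\cH_1$. Hence $(d_j/R)(1-D/L)^m$ lies in the convex hull of $\cH_{m+1}$, and
\[
\Delta\le\frac{64R\eta}{\varrho^2}\sum_{m\ge0}(m+1)a_m=\frac{64R\eta}{\varrho^2}\int(1+uL)\,\mu(du)=K\eta. \tag*{$\square$}
\]

\section{Proofs of Proposition \ref{prop:stat} and the Theorems}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:stat}]
Let $\beta_j>0$ with $j\notin S$. Deleting the weight $\beta_j$, or moving it to any coordinate $l$, keeps us in $\cB$. Stationarity therefore gives
\[
\max\{0,\partial_lF_n\}\le\partial_jF_n\le\partial_jF+\Delta\qquad\text{for all }l.
\]
Since $\partial_jF\le0$, we get $|\partial_jF|\le\Delta$ and $\partial_lF\le2\Delta$ for all $l$. Proposition \ref{prop:pop}(b) yields $F(\beta)\le2b\Delta+\sqrt{\kappa\Delta}$. Now apply \eqref{eq:trivial}.
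\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first recall the standard ascent property. The Hessian of $F_n$ has entries bounded by $R^2|f''(0)|$, so its operator norm is at most $1/\alpha$. A projected step $\beta\mapsto\beta^+$ satisfies $\langle\nabla F_n(\beta),\beta^+-\beta\rangle\ge\|\beta^+-\beta\|_2^2/\alpha$, and hence
\[
F_n(\beta^+)\ge F_n(\beta)+\|\beta^+-\beta\|_2^2/(2\alpha).
\]
As $F_n$ is bounded, the steps tend to zero. Every accumulation point is thus a fixed point of the iteration, hence stationary, and its value is at least $F_n(\beta^{(0)})$.

By Proposition \ref{prop:conc}, with probability at least $1-2^sp^{-t^2}$ we have $\Delta^I\le K\eta$ for all $I\subseteq S$. On this event, \eqref{eq:trivial} gives, for each such $I$,
\begin{equation}\label{eq:level}
\big(3b\Delta+\sqrt{\kappa\Delta}\big)^2\le18b^2\Delta^2+2\kappa\Delta\le(36\,bLf'(0)+2\kappa)\Delta<\gamma.
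\end{equation}
Consider a round that starts with $\hat S=I\subseteq S$ and passes the test. Since $F_n\ge F-b\Delta>-\sqrt\gamma$, passing means that $F_n(\beta^{(0)})>\sqrt\gamma$. So the round finds a stationary point $\beta$ with $F_n(\beta)>\sqrt\gamma$. By \eqref{eq:level} and Proposition \ref{prop:stat}, $\supp(\beta)\subseteq S$. Moreover $F(\beta)>\sqrt\gamma-b\Delta>0$, so $\supp(\beta)\not\subseteq I$ by Proposition \ref{prop:pop}(a). By induction, each round adds at least one signal variable and no noise variable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pen}]
The penalty is linear on $\cB$, so accumulation points are again stationary. If $\beta_j>0$ at such a point, deleting this weight shows that $\partial_jF_n\ge\lambda$. On the event above, while $\hat S\subseteq S$, every noise coordinate has $\partial_jF_n\le\Delta<\lambda$ by Proposition \ref{prop:pop}(a). So none is ever added.
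\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rec}]
The test fails at the output $\hat S\subseteq S$. By \eqref{eq:trivial} and \eqref{eq:level},
$0\le F^{\hat S}(\beta^{(0)})\le\sqrt\gamma+b\Delta<\frac43\sqrt\gamma<\sqrt{2\gamma}$. The hypothesis now forces $\pi_{\hat S}=\pi_S$ almost surely.
\end{proof}

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}

Let $X$ be uniform on $\{0,1\}^3$. Let $\P(Y=1\mid X)$ be $3/4$ if $X_1=X_2$ and $1/4$ otherwise. Then $S=\{1,2\}$, and we may take $M=1$, $\varrho=1/4$ and $\zeta=1/2$. The function $g(x)=e^{-x/2}/(1+x/2)$ is strictly completely monotone, with $g(0)=1$ and $g'(0)=-1$. For integers $r\to\infty$ put
\[
f(x)=\Big(1-\frac1r\Big)x+\frac1{r^2}\int_0^{rx}g(v)\,dv,\qquad n=r^{10},\qquad\gamma=r^{-9/2}.
\]
This $f$ satisfies (A1) and has the required values at $0$. Its derivative has a pole, so \eqref{eq:growth} fails for all $A,B,N$. For fixed $C$ and $t$, we have $\gamma>C\eta$ when $r$ is large. We examine the first round.

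\paragraph{The test is passed.} Each $X_j$ is independent of $Y$, so the linear part of $f$ contributes nothing to $F$. Hence
\[
r^2F(\beta^{(0)})\longrightarrow\EBW[\mathbf 1_{X\ne X'}]\int_0^\infty g=\frac1{16}\int_0^\infty g>0.
\]
The constant $K$ does not depend on $r$, so Proposition \ref{prop:conc} gives $F_n(\beta^{(0)})-F(\beta^{(0)})=O_P(r^{-5})$. Thus $F_n(\beta^{(0)})^2>\gamma$ with probability tending to one.

\paragraph{The noise derivative can be the largest.} Let $\delta_j$ be the difference between the sample means of coordinate $j$ in the two classes. The weights balance the classes exactly, so $\hEBW d_j=\delta_j^2$. Since $d_j\in\{0,1\}$, it follows that
\[
\big|\partial_jF_n(\beta)-(1-1/r)\delta_j^2\big|\le e^{-r/16}\qquad\text{whenever }\beta_j\ge1/8.
\]
By the central limit theorem, $\sqrt n(\delta_1,\delta_2,\delta_3)$ converges in law to a standard normal vector. So the probability of the event $\delta_3^2\ge\max\{\delta_1^2,\delta_2^2\}+1/n$ tends to a positive limit, which we call $2c$. On this event, for large $r$ and $\beta_3\ge1/8$, we have $\partial_3F_n\ge0$, and $\partial_3F_n\ge\partial_lF_n$ for each $l$ with $\beta_l\ge1/8$.

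\paragraph{The noise coefficient survives.} On the same event, every step preserves the condition $\beta_3\ge\max\{\beta_1,\beta_2,1/3\}$, which holds at $\beta^{(0)}$. To see this, let $z=\beta+\alpha\nabla F_n(\beta)$, so that $z_3\ge1/3$. If $\beta_l\ge1/8$, then $z_l\le z_3$. If $\beta_l<1/8$, then $z_l\le1/4$, because $|\partial_lF_n|\le1$ and $\alpha\le1/8$. The projection of $z$ has coordinates $(z_l-\nu)_+$, where either $\nu=0$ or these coordinates sum to $1$. In both cases the third is the largest and is at least $1/3$.

Every accumulation point therefore has $\beta_3\ge1/3$. For large $r$, the noise variable $X_3$ is selected with probability at least $c$. \hfill$\square$

\end{document}
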